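# The Exact Cost of Single Loop Iterative Differentiation for Bilevel Problems with Many Lower-Level Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Single loop iterative differentiation (ITD) replaces the inner loop of a bilevel method by the history of earlier iterates. With a strongly convex lower level, this saves a factor $N=\log(1/\epsilon)$ and can give linear convergence. We ask how much of the saving survives when the lower level only satisfies the Polyak-Łojasiewicz (PL) inequality and its solution is the minimizer reached by gradient descent from a fixed initial point. The answer depends on one derivative. If the lower-level Hessians are only Lipschitz, nothing survives: every randomized method needs $\Omega(\epsilon^{-2}N)$ oracle calls to find an $\epsilon$-stationary point, and $\Omega(N^2)$ calls even for a strongly convex hyperobjective. With one more bounded derivative, we give a single loop method that needs $O(\epsilon^{-2})$ and $O(N\log N)$ calls in these two cases, and whose iterates converge under the Kurdyka-Łojasiewicz (KL) property. All four bounds are tight. In particular, no finite order of smoothness restores dimension-free linear convergence: the optimal error after $l$ calls is $\exp(-\Theta(l/\log l))$.

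## 1 Introduction

Hyperparameter tuning and meta-learning are commonly posed as bilevel problems (Franceschi et al., 2017; 2018):

$$\min_{x\in\mathbb R^n} f(x):=F(x,y(x)),\qquad \text{s.t. } y(x)\in\operatorname*{arg\,min}_{y\in\mathbb R^m}G(x,y). \tag{1}$$

ITD approximates $\nabla f$ by differentiating a lower-level solver. Starting from $y_0(x)=y^0$ and $J_0(x)=0\in\mathbb R^{n\times m}$, it computes

$$y_{k+1}=y_k-\alpha\nabla_yG(x,y_k),\qquad J_{k+1}=J_k\big(I-\alpha\nabla_{yy}G(x,y_k)\big)-\alpha\nabla_{xy}G(x,y_k). \tag{2}$$

The function $f_k(x):=F(x,y_k(x))$ then has gradient $\nabla_xF(x,y_k)+J_k\nabla_yF(x,y_k)$. A double loop method runs about $\log(1/\epsilon)$ steps of (2) for every update of $x$.

The method ES-ITDM of Yu et al. (2025) removes this inner loop by letting $x$ move during the recursion:

$$\begin{aligned}
y^{l+1}&=y^l-\alpha\nabla_yG(x^l,y^l),\qquad J^{l+1}=J^l\big(I-\gamma\nabla_{yy}G(x^l,y^l)\big)-\gamma\nabla_{xy}G(x^l,y^l),\\
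x^{l+1}&=x^l-\beta\big(\nabla_xF(x^l,y^{l+1})+J^{l+1}\nabla_yF(x^l,y^{l+1})\big).
\end{aligned}\tag{3}$$

Thus $J^l$ is assembled from Hessians at all past iterates. For strongly convex $G(x,\cdot)$, Yu et al. prove that these sequences converge under the KL property, and that they converge linearly when the exponent is $\frac12$.

Strong convexity fails when the lower level has more parameters than data. Indeed, the few-shot experiment of Yu et al. adds a ridge term to enforce it. The usual substitute is the PL inequality, under which gradient descent still converges linearly but there are many minimizers. Problem (1) must then specify one of them. We take the one that ITD is designed to differentiate,

$$y(x):=\lim_{k\to\infty}y_k(x). \tag{4}$$

This is the model obtained by retraining from $y^0$ with hyperparameter $x$. Our question is: *can history still replace the inner loop?*

### 1.1 Main Contributions

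Throughout, $N:=\log_2(1/\epsilon)$.

- We show that (3) can converge to a nonstationary point, and we propose a method that uses history in the opposite order. **It takes two lower-level steps per iteration, uses a constant stepsize, and needs $O(\epsilon^{-2})$ oracle calls, or $O(N\log N)$ calls when $f$ is PL.** We also prove sequential convergence with rates under the KL property. These results require one more bounded derivative than Yu et al. assume.
- We prove that the factor $\log N$ cannot be removed. **For every finite order of smoothness, every randomized method needs $\Omega(N\log N)$ calls**, even when $f$ is strongly convex and $m=2$.
- We prove that the additional derivative is necessary. **With only Lipschitz Hessians, the double loop method is optimal**, both for nonconvex and for strongly convex $f$.

Table 1: Oracle calls needed for $\|\nabla f(x)\|\le\epsilon$. The order $p$ is defined in Section 3, and $p=1$ means Lipschitz Hessians. Only the dependence on $\epsilon$ is shown.

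| Lower level | $f$ nonconvex | $f$ strongly convex or PL | Attained by |
|---|---|---|---|
| Strongly convex (known) | $O(\epsilon^{-2})$ | $O(N)$ | single loop |
| PL, $p=1$ (**this paper**) | $\Theta(\epsilon^{-2}N)$ | $\Theta(N^2)$ | double loop |
| PL, any $p\ge2$ (**this paper**) | $\Theta(\epsilon^{-2})$ | $\Theta(N\log N)$ | Algorithm 1 |

## 2 Related Work

**Bilevel Optimization Methods.** Under strong convexity, warm starts give the first row of Table 1 (Arbel & Mairal, 2022a; Dagréou et al., 2022; Yu et al., 2025). Without warm starts, the deterministic bound of Grazzi et al. (2023) is $O(\epsilon^{-2}N)$, even for a contractive lower level. Vicol et al. (2022) show that warm and cold starts select different solutions in overparameterized problems.

The closest work is Arbel & Mairal (2022b). They define $y(x)$ as the limit of a gradient flow, prove its differentiability under a Morse-Bott condition, and describe the limit points of unrolling methods, without complexity bounds. Differentiability of such limit maps goes back to Falconer (1983). Other methods for PL lower levels (Xiao et al., 2023; Chen et al., 2024; Masiha et al., 2026) target optimistic solutions or KKT-type conditions rather than (4), and our lower bounds do not concern those targets.

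**Telescoping and Stale Gradients.** Evaluating the deep terms of a telescoping sum rarely is the idea of multilevel Monte Carlo (Giles, 2008). Beatson & Adams (2019) apply it to unrolled optimization to obtain unbiased stochastic gradients. We instead store the terms and refresh them at different frequencies, as in incremental and lazily aggregated gradient methods (Blatt et al., 2007; Chen et al., 2018). Our KL analysis follows the potential function approach of Attouch & Bolte (2009) and Yu et al. (2025).

**Lower Bounds.** Ji (2025) and Chen et al. (2025) study the dependence on the condition number for strongly convex lower levels. Our constructions hide a finite sum along the lower-level trajectory. To analyze them, we borrow the block structure of finite-sum lower bounds (Woodworth & Srebro, 2016), Gaussian conditioning (Simchowitz et al., 2018), the chain of Carmon et al. (2020), and a gating device of Arjevani et al. (2023).

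## 3 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $D^i$ for the $i$-th derivative in all variables. The letters $C$ and $c$ denote positive constants that may change from line to line. Fix an integer $p\ge1$ and constants $L,\mu,\alpha>0$ with $\alpha\mu\le1$.

**Assumption 1.** *$F$ is $C^{p+1}$, $\nabla F$ is $L$-Lipschitz, and $\|D^i\nabla_yF\|\le L$ for $0\le i\le p$.*

**Assumption 2.** *$G$ is $C^{p+2}$, and for all $(x,y)$:*

*(i) $\|D^i\nabla_yG(x,y)\|\le L$ for $1\le i\le p+1$, and $\alpha\|\nabla_{yy}G(x,y)\|\le1$;*

*(ii) $\|\nabla_yG(x,y)\|^2\ge2\mu\big(G(x,y)-\inf G(x,\cdot)\big)$;*

*(iii) $\|\nabla_yG(x,y^0)\|\le L$.*

For $p=1$, the functions $\nabla_yF$, $\nabla_{xy}G$ and $\nabla_{yy}G$ are bounded and Lipschitz, as in Yu et al. (2025). Condition (ii) replaces strong convexity and allows $G(x,\cdot)$ to be nonconvex. Lemma 1 in Appendix A shows that the limit (4) exists and that $f$ is continuously differentiable.

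## 4 A Single Loop ITD Method for PL Lower Levels

In (3), the $k$-th lower-level step is taken once, at $x^k$. The earliest steps therefore use the oldest values of $x$. Strong convexity erases their influence, but under the PL inequality they decide which minimizer is reached.

**Proposition 1.** *For every $p$, there is a problem satisfying Assumptions 1 and 2, with $n=1$, $m=2$ and $f$ strongly convex, that has the following property. For $\gamma=\alpha$, $J^0=0$, every $\beta\in(0,1]$ and almost every $x^0$, the sequence $\{x^l\}$ in (3) converges to a nonstationary point of $f$.*

We therefore give the early steps recent values of $x$ and let only the late steps become stale. Write

$$\nabla f=\nabla f_0+\sum_{j\ge0}d_j,\qquad d_j:=\nabla f_{2^j}-\nabla f_{\lfloor 2^{j-1}\rfloor}.$$

For $p\ge2$, Lemma 1 gives $M,\kappa>0$, depending only on $(L,\mu,\alpha)$, such that

$$\|d_j(x)\|\le Me^{-\kappa2^j},\qquad \|d_j(x)-d_j(x')\|\le Me^{-\kappa2^j}\|x-x'\|. \tag{5}$$

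Each $j$ is assigned a *thread*. A run of this thread reads the current $x$, freezes it, performs $2^j$ steps of (2), and stores the resulting value of $d_j$. Each iteration makes two visits to the threads, and each visit performs one step. Let $\nu(l)$ be the largest $j$ such that $2^j$ divides $l$, and let $h(l):=\lfloor\log_2l\rfloor+1$.

**Algorithm 1** Telescoped single loop ITD

```
Input: α, β > 0, x^1, y^0.  Set k_j = 0 and d̂_j = 0 for all j ≥ 0.
for l = 1, 2, ... do
    Visit thread ν(l), then visit thread (l mod h(l)).
    Let x^{l+1} = x^l − β ( ∇_x F(x^l, y^0) + Σ_j d̂_j ).
end for

Visit to thread j, whose private variables are (x, y, J, v):
    If k_j = 0, set (x, y, J) = (x^l, y^0, 0).
    If k_j = ⌊2^{j−1}⌋, set v = ∇_x F(x,y) + J ∇_y F(x,y).
    Apply one step of (2) to (y, J) and increase k_j by 1.
    If k_j = 2^j, set d̂_j = ∇_x F(x,y) + J ∇_y F(x,y) − v and k_j = 0.
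```

**Remark 1.** *An iteration takes two steps of (2) and $O(1)$ gradients of $F$. At most $h(l)$ threads have been started by iteration $l$, and the schedule depends on no problem constant. The first visit keeps the shallow threads fresh, which allows a constant stepsize. The second shares time equally among all threads, which gives the rate $\exp(-cl/\log l)$.*

## 5 Convergence Analysis

### 5.1 Convergence Analysis for Algorithm 1

**Theorem 1.** *Let Assumptions 1 and 2 hold with $p\ge2$, and suppose $\Delta:=f(x^1)-\inf f<\infty$. There is $\bar\beta>0$, depending only on $(L,\mu,\alpha)$, such that for $\beta\in(0,\bar\beta]$ the iterates of Algorithm 1 satisfy:*

*(i) $\sum_{l\ge1}\|\nabla f(x^l)\|^2\le C(1+\Delta)$;*

*(ii) if $\|\nabla f\|^2\ge2\mu_f(f-\inf f)$ for some $\mu_f>0$, then*
$$f(x^l)-\inf f\le C(1+\Delta)\exp\Big(-\frac{c\,l}{\ln(l+8)}\Big).$$

*The constants depend only on $(L,\mu,\alpha,\beta)$ and, in (ii), on $\mu_f$.*

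We next turn to the convergence of the whole sequence.

**Definition 1.** *A differentiable function $f$ is a KL function with exponent $\vartheta\in[0,1)$ if every $\hat x$ has a neighborhood and a constant $a_0>0$ such that $\|\nabla f(x)\|\ge a_0(f(x)-f(\hat x))^\vartheta$ for all $x$ in that neighborhood with $f(x)>f(\hat x)$.*

**Theorem 2.** *In the setting of Theorem 1, suppose $f$ has bounded sublevel sets and is a KL function with exponent $\vartheta$. Then $\{x^l\}$ converges to a stationary point $x^*$ of $f$. With constants that may depend on the problem,*

*(i) if $\vartheta\le\frac12$, then $\|x^l-x^*\|\le C\exp(-cl/\ln(l+8))$;*

*(ii) if $\vartheta>\frac12$, then $\|x^l-x^*\|\le C\,l^{-(1-\vartheta)/(2\vartheta-1)}$.*

The rate in (ii) is the classical rate of gradient descent with exact gradients of $f$.

### 5.2 Lower Bounds for Arbitrary Methods

An *oracle call* at any point $(x,y)$ returns $F$, $\nabla F$, $G$, $\nabla G$ and the full matrices $\nabla_{xy}G$ and $\nabla_{yy}G$. This covers ITD, implicit differentiation, penalty methods and Hessian-free methods.

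Let $\mathcal N_p$ be the class of problems, in all dimensions, that satisfy Assumptions 1 and 2 with $(L,\mu,\alpha)=(2,\frac18,\frac12)$, have a $2$-Lipschitz $\nabla f$, and satisfy $f(0)-\inf f\le1$. Let $\mathcal P_p\subset\mathcal N_p$ consist of those with $\|\nabla f\|^2\ge f-\inf f$.

For a class $\mathcal C$, let $Q_\epsilon(\mathcal C)$ be the least $Q$ for which some randomized method, on every problem in $\mathcal C$, makes at most $Q$ calls and with probability at least $\frac12$ outputs $\hat x$ satisfying $\|\nabla f(\hat x)\|\le\epsilon$.

**Theorem 3.** *For each $p\ge1$ and all sufficiently small $\epsilon$:*

*(i) $Q_\epsilon(\mathcal P_p)\ge c_pN\log N$;*

*(ii) $Q_\epsilon(\mathcal P_1)\ge cN^2$;*

*(iii) $Q_\epsilon(\mathcal N_1)\ge c\,\epsilon^{-2}N$.*

*The hard problems have $m=2$. In (i) and (ii), $f$ is $\frac12$-strongly convex and $n=O(N^3)$.*

**Corollary 1.** *$Q_\epsilon(\mathcal N_1)=\Theta(\epsilon^{-2}N)$ and $Q_\epsilon(\mathcal P_1)=\Theta(N^2)$. For every $p\ge2$, $Q_\epsilon(\mathcal N_p)=\Theta(\epsilon^{-2})$ and $Q_\epsilon(\mathcal P_p)=\Theta(N\log N)$.*

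**Remark 2.** *The factor $\log N$ is a harmonic sum. The $k$-th point of the lower-level trajectory can carry its own term of $f$, with curvature $2^{-O(k)}$, that is invisible near the other points. A call near it gains only $O(k)$ digits, so that point must be queried about $N/k$ times. For $p=1$ the curvature need not decay, and each point must be queried about $N$ times.*

## 6 Conclusions

For PL lower levels, history cannot replace the inner loop under Lipschitz Hessians alone. With one more derivative it can, at no loss for nonconvex hyperobjectives and at the exact price $\log\log(1/\epsilon)$ for strongly convex ones.

Our bounds are sharp in $\epsilon$ only, and the constants in Lemma 1 may be exponential in the problem parameters. The lower bounds let $n$ grow with $1/\epsilon$ and use small nonconvex perturbations of a convex quadratic. The complexity for convex PL lower levels and for stochastic oracles is not settled here.

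## A Additional Preliminaries

**Lemma 1.** *Let Assumptions 1 and 2 hold with $p\in\{1,2\}$. Then the limit (4) exists and minimizes $G(x,\cdot)$. There are $C>0$ and $\rho\in(0,1)$, depending only on $(L,\mu,\alpha)$, such that*

$$\|D^i(f_{k+1}-f_k)(x)\|\le C\rho^k\qquad\text{for all } x,\ k\ge0,\ 0\le i\le p.$$

*In particular, $f$ is $C^1$ and $\|\nabla f-\nabla f_k\|\le C\rho^k$. If $p=2$, then (5) holds and $\nabla f$ is Lipschitz with a constant $L_f$ depending only on $(L,\mu,\alpha)$.*

*Proof.* Let $s_k:=y_{k+1}-y_k$. The descent lemma gives $G(x,y_{k+1})\le G(x,y_k)-\|s_k\|^2/(2\alpha)$. By Assumption 2 (ii) and (iii), the optimality gap at step $k$ is at most $(1-\alpha\mu)^kL^2/(2\mu)$. Hence $\|s_k\|\le Cq^k$ with $q:=1-\alpha\mu/2$. So $y_k$ converges to a minimizer $y(x)$, and $\|y_k-y(x)\|\le Cq^k$.

At this minimizer, $0\preceq\alpha\nabla_{yy}G\preceq I$. Since the Hessian is Lipschitz,

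$$\|I-\alpha\nabla_{yy}G(x,y_k)\|\le1+Cq^k.$$

All products of consecutive such matrices are therefore bounded by one constant. Differentiating the recursion for $y_k$ gives

$$D^iy_{k+1}=\big(I-\alpha\nabla_{yy}G(x,y_k)\big)D^iy_k+Z_{i,k},\qquad 1\le i\le p+1.$$

With $m_k:=1+\|Dy_k\|$, the chain rule gives $\|Z_{1,k}\|\le C$ and $\|Z_{2,k}\|\le Cm_k^2$. For $p=2$ it also gives $\|Z_{3,k}\|\le C(m_k^3+m_k\|D^2y_k\|)$. Summing these recursions in turn yields $\|D^iy_k\|\le C(1+k)^{2i-1}$.

For unit vectors $e$ and $v$, apply the Landau-Kolmogorov inequality

$$\|\phi^{(i)}\|_\infty\le C\|\phi\|_\infty^{1-i/(p+1)}\|\phi^{(p+1)}\|_\infty^{i/(p+1)}$$

to $\phi(t)=\langle e,s_k(x+tv)\rangle$ on $\mathbb R$. Using polarization for $i=2$, we obtain

$$\|D^is_k\|\le Cq^{k/3}(1+k)^5\le C\rho^k\qquad(0\le i\le p),$$

where $\rho:=q^{1/4}$. Summing over $k$ shows that $\|D^iy_k\|\le C$ for $1\le i\le p$. Finally,

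$$f_{k+1}-f_k=\int_0^1\langle\nabla_yF(x,y_k+ts_k),s_k\rangle\,dt.$$

After at most $p$ differentiations, every term contains $s_k$ or one of its derivatives, and its other factors are bounded. This proves the stated bound. The remaining claims follow by summation, since $\nabla f_0=\nabla_xF(\cdot,y^0)$ is $L$-Lipschitz. □

## B Proofs of the Results in Sections 4 and 5

### B.1 Proof of Theorem 1

Let $e^l$ be the search direction of iteration $l$ minus $\nabla f(x^l)$. Put $u_l:=\|x^{l+1}-x^l\|$ for $l\ge1$, and $u_0:=2$. Define

$$b_i:=\frac{Me^{-\kappa\sqrt i/4}}{1-e^{-\kappa}},\qquad B:=\sum_{i\ge1}b_i,\qquad \Lambda(t):=\frac{\kappa t}{32\ln(t+8)},\qquad a_{k,l}:=b_{l-k}\,e^{\Lambda(k)-\Lambda(l)}.$$

Since $\ln8>2$, we have $\Lambda'(t)\ge\kappa/(64\ln(t+8))>0$. In particular, $a_{k,l}\le b_{l-k}$ for $k<l$.

**Lemma 2.** *For all $l\ge1$, $\|e^l\|\le\sum_{k=0}^{l-1}a_{k,l}u_k$.*

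*Proof.* Fix $l$ and let $\tau_j:=\min\{4^{j+1},2^{j+3}h(l)\}$. Suppose first that $\tau_j<l$. We claim that the last $\tau_j$ iterations, up to and including $l$, contain at least $2^{j+1}$ visits to thread $j$.

If $\tau_j=4^{j+1}$, this holds because $\nu(t)=j$ once in every $2^{j+1}$ consecutive integers. Otherwise, the last $\tau_j/2$ iterations lie in $(l/2,l]$, where $h$ takes only the values $h(l)-1$ and $h(l)$. Both values exceed $j$ because $l>2^{j+3}$. Thus $h$ is constant on at least $\tau_j/4=2^{j+1}h(l)$ consecutive iterations, and the second visits of these iterations prove the claim.

Any $2^{j+1}$ consecutive visits contain a complete run. Hence $\hat d_j=d_j(x^t)$ for some $t\in(l-\tau_j,l]$, and (5) gives

$$\|\hat d_j-d_j(x^l)\|\le Me^{-\kappa2^j}\sum_{i=1}^{\min\{\tau_j,\,l\}}u_{l-i}.$$

This also holds when $\tau_j\ge l$. In that case the sum includes $u_0=2$, and $\hat d_j$ is either zero or a value of $d_j$.

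Now sum over $j$. The term $u_{l-i}$ appears only when $\tau_j\ge i$, which forces $2^j\ge\sqrt i/2$ and $2^j\ge i/(8h(l))$. Averaging these bounds and using $h(l)\le2\ln(l+8)$, we get

$$\kappa2^j\ge\frac{\kappa\sqrt i}4+\frac{\kappa i}{32\ln(l+8)}\ge\frac{\kappa\sqrt i}4+\Lambda(l)-\Lambda(l-i).$$

The numbers $2^j$ are distinct integers, so a geometric series bounds the coefficient of $u_{l-i}$ by $a_{l-i,l}$. □

We use the potential $H^l:=f(x^l)+\beta BR^l$, where

$$S^l:=\sum_{k=0}^{l-1}a_{k,l}u_k^2,\qquad R^l:=\sum_{k=0}^{l-1}u_k^2\sum_{t\ge l}a_{k,t}.$$

**Lemma 3.** *If $\beta\le\bar\beta:=\min\{1/(2L_f),1/(3B)\}$, then*

$$H^{l+1}\le H^l-\frac\beta2\|\nabla f(x^l)\|^2-\frac{u_l^2}{8\beta}-\frac{\beta B}2S^l,\qquad R^l\le C\ln(l+8)\,S^l. \tag{6}$$

*Proof.* The descent lemma and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give

$$f(x^{l+1})\le f(x^l)-\frac\beta2\|\nabla f(x^l)\|^2-\frac{u_l^2}{4\beta}+\frac\beta2\|e^l\|^2. \tag{7}$$

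By Lemma 2 and the Cauchy-Schwarz inequality, $\|e^l\|^2\le BS^l$. By definition, $R^{l+1}\le R^l-S^l+Bu_l^2$. Since $\beta B^2\le1/(9\beta)$, the first inequality follows.

Because $b_i$ decreases, $R^l\le S^l\sum_{i\ge0}e^{\Lambda(l)-\Lambda(l+i)}$. The bound on $\Lambda'$ gives

$$\Lambda(l+i)-\Lambda(l)\ge\frac{\kappa i}{64\ln(l+i+8)}\ge\frac{\kappa i}{128\max\{\ln(l+8),\ln(i+8)\}}.$$

The last series is therefore at most $\sum_ie^{-ci/\ln(l+8)}+\sum_ie^{-ci/\ln(i+8)}\le C\ln(l+8)$. □

*Proof of Theorem 1.* We have $H^l\ge f(x^l)\ge\inf f$ and $H^1\le f(x^1)+4\beta B^2$. Summing (6) proves (i). Under the hypothesis of (ii), the two inequalities in (6) give

$$H^{l+1}-\inf f\le\Big(1-\frac c{\ln(l+8)}\Big)(H^l-\inf f).$$

Iterating proves (ii). □

### B.2 Proof of Theorem 2

By (6), $\{x^l\}$ is bounded, $H^l$ decreases to a limit $H^*$, $\nabla f(x^l)\to0$, and $\sum u_l^2<\infty$. Since $R^l\le\sum_{k<l}u_k^2\sum_{i\ge l-k}b_i$, dominated convergence gives $R^l\to0$. Thus $f=H^*$ on the compact set of accumulation points.

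We may assume $\vartheta\ge\frac12$, since the KL property persists when the exponent increases. Covering the accumulation points by finitely many KL neighborhoods gives, for all large $l$,

$$\max\{f(x^l)-H^*,0\}^{\vartheta}\le C\|\nabla f(x^l)\|.$$

Let $E_l:=H^l-H^*$. If some $E_l$ is zero, the sequence is eventually constant, so assume all are positive. At least one of $f(x^l)-H^*$ and $\beta BR^l$ is at least $E_l/2$. By (6), every large $l$ therefore satisfies

$$E_l-E_{l+1}\ge cE_l^{2\vartheta}\qquad\text{or}\qquad E_l-E_{l+1}\ge\frac{cE_l}{\ln(l+8)}.$$

If $\vartheta=\frac12$, the second alternative always holds, and $E_l\le C\exp(-cl/\ln(l+8))$.

If $\vartheta>\frac12$, a step of the first kind increases $E_l^{1-2\vartheta}$ by at least $c(2\vartheta-1)$, by convexity. One of the two kinds accounts for at least half of the steps between $l/2$ and $l$. Either case gives $E_l\le Cl^{-1/(2\vartheta-1)}$.

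Finally, (6) and the Cauchy-Schwarz inequality give $\sum_{k=l}^{2l-1}u_k\le\sqrt{8\beta lE_l}$. Summing this bound at $l,2l,4l,\dots$ shows that $\{x^l\}$ converges at the stated rates. Its limit is stationary because $\nabla f(x^l)\to0$. □

### B.3 Hiding a Finite Sum in the Lower Level

Fix $\chi\in C_c^\infty((\frac34,\frac54))$ equal to $1$ near $1$, and $\sigma\in C_c^\infty(\mathbb R)$ with $\sigma(w)=w$ on $[-1,1]$. Let $y=(z,w)\in\mathbb R^2$, $y^0=(1,0)$, $\alpha=\frac12$ and $r_k:=2^{-k}$. Given smooth functions $F_0,\psi_0,\dots,\psi_K$ of $x$ and scales $\lambda_k>0$, define

$$F(x,y)=F_0(x)-2w,\qquad G(x,y)=\frac{z^2}2+\sum_{k=0}^K\chi\Big(\frac z{r_k}\Big)\,\lambda_k\,\sigma\Big(\frac w{\lambda_k}\Big)\,\psi_k(x). \tag{8}$$

**Lemma 4.** *For each $p$ there is $\eta\in(0,\frac12]$ with the following property. Suppose $\nabla F_0$ is $2$-Lipschitz and one of the following holds:*

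*(a) $\lambda_k=1$ and $\|D^i\psi_k\|\le\eta r_k^{p+2}$ for all $k$ and $0\le i\le p+1$;*

*(b) $p=1$, $\lambda_k=r_k$, and $\|D^i\psi_k\|\le\eta r_K^{2-i}$ for all $k$ and $0\le i\le2$.*

*Then (8) satisfies Assumptions 1 and 2 with $(L,\mu,\alpha)=(2,\frac18,\frac12)$, and*
$$f=F_0+\sum_{k=0}^K\psi_k.$$
*Moreover, the answer to a call at $(x,y)$ is determined by the values and gradients at $x$ of $F_0$ and of at most one $\psi_k$. The index $k$ depends only on $z$; we call it the level of the call.*

*Proof.* Let $P$ be the sum in (8). Its terms have disjoint supports in $z$, and the oracle differentiates at most once in $x$. This proves the last claim.

A derivative of the $k$-th term of orders $a,b,i$ in $z,w,x$ has norm at most $C_pr_k^{-a}\lambda_k^{1-b}\|D^i\psi_k\|$. The assumptions involve only derivatives with $a+b\ge1$ and $a+b+i\le p+2$. In case (a), these are at most $C_p\eta$. In case (b), we have $i\le2$, so they are at most $C_p\eta r_k^{3-a-b-i}\le C_p\eta$. For small $\eta$, this gives Assumption 2 (i) and (iii). Assumption 1 is immediate.

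On the support of the $k$-th term, in both cases,
$$|P|\le C_p\eta r_k^3\le z^2/4,\qquad |\partial_zP|\le C_p\eta r_k^2\le|z|/2.$$
Thus $0\le G\le z^2$ everywhere and $\|\nabla_yG\|^2\ge z^2/4\ge G/4$. This is Assumption 2 (ii).

In both cases, $\sum_k|\psi_k(x)|\le\min_k\lambda_k$. Induction then shows that $z_k=r_k$, that $w_k$ stays where all the cutoffs $\sigma$ are linear, and that $w_{k+1}=w_k-\frac12\psi_k(x)$ for $k\le K$. Afterwards $w_k$ is constant. Hence $y(x)=(0,-\frac12\sum_k\psi_k(x))$, which gives the formula for $f$. □

*Proof of Proposition 1.* Use case (a) with $K=0$, $F_0(x)=x^2/2$ and $\psi_0(x)=\eta\sin x$. The first step of (3) gives $J^1=(0,-\frac\eta2\cos x^0)$. At all later iterates $z\le\frac12$, so $\nabla_{xy}G=0$ and $\nabla_{yy}G=\operatorname{diag}(1,0)$. Hence $J^l=J^1$ for $l\ge1$, and $x^{l+1}=x^l-\beta(x^l+\eta\cos x^0)$.

The limit is $\bar x=-\eta\cos x^0$, where $f'(\bar x)=\eta(\cos\bar x-\cos x^0)$. This is an analytic function of $x^0$ that is nonzero at $\pi/2$, so it is nonzero almost everywhere. □

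### B.4 Proof of Theorem 3 (i) and (ii)

Consider a method that succeeds on the class with $Q$ calls. We may assume $Q\le N^2$.

**The instance.** Let $K:=\lfloor N/2\rfloor$, $n_0:=\lceil8N^2\rceil$ and $x=(x_1,\dots,x_K)\in(\mathbb R^{n_0})^K$. Let $A_1,\dots,A_K$ be independent matrices from the Gaussian orthogonal ensemble, with off-diagonal variance $1/n_0$ and diagonal variance $2/n_0$. Each satisfies $\mathbb P(\|A_k\|>3)\le2e^{-n_0/4}$ (Davidson & Szarek, 2001).

Fix $\zeta\in C_c^\infty(\mathbb R)$ equal to $1$ near $[0,1]$, and fix $\xi\in\mathbb R^{n_0}$ with $\|\xi\|=2^{-K-2}$. Set $\psi_0=0$ and, for $1\le k\le K$,

$$\psi_k(x)=\frac{\delta_k}2\,\zeta\Big(\frac{\|x_k\|^2}{s^2}\Big)\langle x_k,A_kx_k\rangle,\qquad F_0(x)=\frac12\|x\|^2-\sum_{k=1}^K\langle\xi,x_k\rangle.$$

For (i), take $s=1$ and $\delta_k=\eta'r_k^{p+2}$. For (ii), take $s=r_K$ and $\delta_k=\eta'$. Here $\eta'>0$ is small and depends only on $p$.

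If all $\|A_k\|\le3$, then $\|D^i\psi_k\|\le C_p\delta_ks^{2-i}$, so Lemma 4 applies in case (a) or (b) respectively. The function $f$ is separable across blocks and satisfies $\frac12I\preceq\nabla^2f\preceq\frac32I$. Also $f(0)-\inf f\le K\|\xi\|^2\le1$. The problem thus belongs to the required class.

**Progress per call.** Fix the method's random seed. A call of level $k$ can be simulated with one product of $A_k$ and a vector. Let $q_k$ be the number of such calls. At the end, we also multiply each $A_k$ by the output block $\hat x_k$. By linearity, we may assume that the vectors multiplied by $A_k$ are orthonormal, omitting redundant products.

Suppose $V$ is the span of the vectors multiplied by $A_k$ so far, and $u\perp V$ is the next one. Put
$$E:=\operatorname{span}(\xi,u)+V+A_kV,\qquad \dim E\le2Q+2\le n_0/2.$$
For $e\perp E$, $v\in V$ and any $e'$, the Gaussian functionals $\langle e,A_ku\rangle$ and $\langle e',A_kv\rangle$ have covariance

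$$\frac{\langle e,e'\rangle\langle u,v\rangle+\langle e,v\rangle\langle u,e'\rangle}{n_0}=0.$$

The history consists of adaptively chosen linear measurements, and it determines $u$ and $E$. Conditionally on the history, the projection of $A_ku$ onto $E^\perp$ is therefore centered Gaussian with covariance $I/n_0$. Its norm is at least $\frac12$ with probability at least $1-e^{-cn_0}$.

Let $\mathcal E$ be the event that this norm bound holds for all of the at most $Q+K$ products and that all $\|A_k\|\le3$. Then $\mathbb P(\mathcal E)\to1$ as $\epsilon\to0$.

Work on $\mathcal E$ and write $W:=I+\delta_kA_k$. Adding $u$ to $V$ multiplies $\operatorname{dist}(\xi,WV)$ by the sine of the angle between the projections of $\xi$ and $Wu$ onto $(WV)^\perp$. This sine is at least

$$\frac{\operatorname{dist}(Wu,\ WV+\mathbb R\xi)}{\|Wu\|}\ge\frac{\operatorname{dist}(Wu,E)}2\ge\frac{\delta_k}4.$$

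The final space $V$ contains $\hat x_k$, so

$$\|W\hat x_k-\xi\|\ge\|\xi\|\,(\delta_k/4)^{q_k+1}. \tag{9}$$

**Counting.** For small $\epsilon$, there is positive probability that $\mathcal E$ holds and the method succeeds. In that event, strong convexity in each block gives $\|\hat x_k\|\le2(\epsilon+\|\xi\|)\le r_K\le s$. The cutoff is then inactive, so $\nabla_{x_k}f(\hat x)=W\hat x_k-\xi$. By (9),

$$(q_k+1)\log_2(4/\delta_k)\ge N-K-2\ge N/4.$$

In (i), $\log_2(4/\delta_k)\le C_pk$, so $Q+K\ge\frac N{4C_p}\sum_{k=1}^K\frac1k$. In (ii), $\log_2(4/\delta_k)$ is a constant, so $Q+K\ge cNK$. Both claims follow. □

### B.5 Proof of Theorem 3 (iii)

**The chain.** Let $\Psi(a)=0$ for $a\le\frac12$ and $\Psi(a)=\exp(1-(2a-1)^{-2})$ otherwise. Let $\Phi(b)=\sqrt e\int_{-\infty}^be^{-r^2/2}dr$. For $t\in\mathbb R^T$, with the convention $t_0:=1$, put

$$\ell(a,b):=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b),\qquad \bar f(t):=\sum_{i=1}^T\ell(t_{i-1},t_i).$$

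For a matrix $U$ with orthonormal columns $U_1,\dots,U_T\in\mathbb R^n$, define

$$\hat f(v):=\bar f(U^\top\pi(v))+\frac{\|v\|^2}{10},\qquad \pi(v):=\frac v{\sqrt{1+\|v\|^2/R_T^2}},\qquad R_T:=230\sqrt T.$$

In proving their lower bound for randomized methods, Carmon et al. (2020) establish three facts:

- $\hat f(0)-\inf\hat f\le12T$;
- $\nabla\hat f$ is Lipschitz with an absolute constant;
- $\|\nabla\hat f(v)\|>\frac12$ whenever $|\langle U_T,\pi(v)\rangle|<\frac12$.

Also, $\|\pi\|\le R_T$, and $D\pi$ and $D^2\pi$ are bounded by absolute constants.

**Splitting off the next link.** Fix a smooth $\theta:\mathbb R\to[0,1]$ that vanishes on $[-\frac14,\frac14]$ and equals $1$ outside $(-\frac12,\frac12)$. Define

$$\Sigma_i(t):=\sum_{j\ge i}\theta(t_j)^2,\qquad \omega_i(t):=\big(\ell(t_{i-1},t_i)-\ell(t_{i-1},0)\big)\big(1-\theta(\Sigma_i(t))\big),\qquad \bar F:=\bar f-\sum_i\omega_i.$$

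If $\omega_i$ or one of its derivatives is nonzero at $t$, then $|t_{i-1}|>\frac12$ and $|t_j|<\frac12$ for all $j\ge i$. At each $t$, this happens for at most one $i$. On the support of $\omega_i$ we have $\|\nabla\Sigma_i\|^2\le C\Sigma_i\le C$, and $\nabla^2\Sigma_i$ is diagonal and bounded. Hence any sum of distinct $\omega_i$ is bounded by an absolute constant, together with its first two derivatives.

On the open set $O_i:=\{t:|t_j|<\frac14\text{ for all }j\ge i\}$, the definitions give:

- $\bar F$ and $\omega_1,\dots,\omega_{i-1}$ depend only on $t_1,\dots,t_{i-1}$;
- $\omega_i=\ell(t_{i-1},t_i)-\ell(t_{i-1},0)$;
- $\omega_j=0$ for $j>i$.

**The instance.** Let $\eta'$ be a small absolute constant. Let $K$ be the largest integer with $s:=2^{-K}\ge2\epsilon/\eta'$, and let $T:=s^{-2}$. Draw $U$ uniformly, and independently draw $k(1),\dots,k(T)$ uniformly from $\{1,\dots,K\}$. With $t(x):=U^\top\pi(x/s)$, set

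$$\psi_k(x):=\eta's^2\sum_{i:\,k(i)=k}\omega_i(t(x)),\qquad F_0(x):=\eta's^2\bar F(t(x))+\frac{\eta'}{10}\|x\|^2.$$

Lemma 4 (b) applies and gives $f(x)=\eta's^2\hat f(x/s)$. The problem lies in $\mathcal N_1$, and $\|\nabla f(x)\|>\epsilon$ whenever $|t_T(x)|<\frac12$.

**An idealized run.** Consider a method with $Q\le TK/8$ calls and fix its seed. Treat its output as call $Q+1$, and continue with dummy calls that cycle through the levels. Keep a counter $i$, initially $1$. While $i\le T$, answer each call using the formulas valid on $O_i$, and increase $i$ after a call of level $k(i)$.

Condition on $U$ and $k(1),\dots,k(i-1)$. Until level $k(i)$ is hit with the counter at $i$, the answers do not depend on $k(i)$. The levels tried during this stage thus follow a fixed sequence. The stage therefore lasts more than $K/2$ calls with conditional probability at least $\frac12$. By comparison with a binomial variable and Hoeffding's inequality, at least $T/4$ stages last that long with probability at least $1-e^{-T/8}$. In that event, the counter is still at most $T$ at call $Q+1$.

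Now fix $j\le T$ and one of the first $Q+1$ calls. The event that the counter is at most $j$ before this call is determined by $k(\cdot)$ and $U_1,\dots,U_{j-1}$. On that event, so is the query point $x$. Conditionally on these variables, $U_j$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. Hence the probability that the event holds and $|t_j(x)|\ge\frac14$ is at most $2\exp(-(n-T)/(32R_T^2))$.

For large $n$, a union bound shows that, with probability at least $0.9$, each of these calls made with counter $i\le T$ has $t(x)\in O_i$. When both good events occur, the idealized and true runs coincide by induction, and $|t_T(\hat x)|<\frac14$.

The method thus fails with probability greater than $\frac12$. Therefore $Q_\epsilon(\mathcal N_1)>TK/8\ge c\,\epsilon^{-2}N$. □

### B.6 Proof of Corollary 1

Theorem 3 gives three of the lower bounds. The fourth, $Q_\epsilon(\mathcal N_p)\ge c\epsilon^{-2}$, is the randomized lower bound of Carmon et al. (2020) for functions with Lipschitz gradient, applied to (8) with all $\psi_k=0$.

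For $p\ge2$, use Algorithm 1. By Theorem 1 (i) and Markov's inequality, a uniformly chosen iterate among the first $O(\epsilon^{-2})$ is $\epsilon$-stationary with probability at least $\frac12$. On $\mathcal P_p$, Theorem 1 (ii) and $\|\nabla f\|^2\le4(f-\inf f)$ show that $O(N\log N)$ iterations suffice.

For $p=1$, Lemma 1 shows that $O(N)$ steps of (2) compute $\nabla f$ to accuracy $c\epsilon$. Run gradient descent with these estimates and $\beta=\frac14$. Inequality (7) holds with $\|e^l\|\le c\epsilon$. With the same output rules, $O(\epsilon^{-2})$ outer steps suffice on $\mathcal N_1$, and $O(N)$ outer steps suffice on $\mathcal P_1$. □
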